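\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE\bf When does setpoint regulation identify\\ a monotone reaction law?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identification of a nondecreasing reaction law $f$, with $f(0)=0$, in a one-dimensional reaction-diffusion equation is considered. The data are the steady inputs that a boundary PI compensator produces for setpoints in an interval $[0,R]$. These data are shown to determine $f$ on $[0,R]$ among $C^\infty$ laws if $f'(0)>0$. Both assumptions are sharp. A smooth law with $f'>0$ on $[0,R]$, even a linear one, has the same data as other $C^m$ laws for every finite $m$. A smooth law with $f'>0$ on $(0,R]$ and a zero of finite order at least two at the origin has the same data as other $C^\infty$ laws. Under a Gevrey bound and a positive lower bound on $f'(0)$, a data error $\delta$ causes an error at most $\delta^{1-o(1)}$ in the law; this stationary estimate holds on smooth bounded domains of any dimension. For Gevrey laws with $f'(0)>0$, it leads to a convergent estimator of the law and of the state of the one-dimensional plant.
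\end{abstract}

\section{Introduction}
Reaction-diffusion equations describe a species that is consumed while it spreads through a catalyst, a membrane or a tissue. The diffusion coefficient can often be measured separately. The reaction law, which gives the consumption rate as a function of the concentration, is harder to obtain, because the rate seen at the boundary is distorted by diffusion \cite{Aris}. For a linear law $ku$, Besan\c{c}on, Cristofaro and Ferrante \cite{BCF} found a simple way to undo this distortion. They regulate the boundary value to a setpoint with a PI compensator, read $k$ off the limit of the integrator, and feed the estimate to a state observer.

This paper asks what the same experiment reveals when the form of the law is not known. Each setpoint $y\in[0,R]$ produces one limit $G_f(y)$, so one function of one variable is available to determine another. For nondecreasing laws $f$ with $f(0)=0$, the contribution is as follows.
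\begin{itemize}
\item If $f$ is $C^\infty$ and $f'(0)>0$, no other $C^\infty$ law has the same $G_f$ (Theorem~\ref{th:unique}).
\item This fails in every class $C^m$, $m<\infty$, at every smooth law with $f'>0$ on $[0,R]$. It fails in $C^\infty$ at every smooth law with $f'>0$ on $(0,R]$ that vanishes to finite order $n\geq2$ at the origin (Theorem~\ref{th:twins}).
\item For laws with a Gevrey bound and with $f'(0)$ bounded away from zero, the recovery is H\"older stable with every exponent below one. This holds on any smooth bounded domain, with the total flux as the only measurement (Theorem~\ref{th:stable}).
\item For a Gevrey law with $f'(0)>0$, a staircase reference gives convergent estimates of the law and of the state. No bound on the law needs to be known (Theorem~\ref{th:joint}).
\end{itemize}

Adaptive designs for linear parabolic plants are presented in \cite{SK}. Nonlinear reaction terms have been recovered from transient data \cite{DR} and from the Dirichlet-to-Neumann map \cite{IS,CHY}. Conditions under which that map forces an equation to be linear are given in \cite{FKO}. The closest result we know is due to Kian, Liu, Wang and Zheng \cite{KLWZ}. In dimension at least two, they apply the multiples of one nonconstant Dirichlet datum and measure the flux at one point. They prove that two monotone laws with equal data either coincide or cross infinitely often, which gives uniqueness for analytic laws. They also obtain a H\"older exponent $2^{-N}$, or smaller, for laws that cross $N$ times. Their data differ from ours, so neither result contains the other. In our setting no assumption on crossings is made, and Theorems~\ref{th:unique} and \ref{th:twins} address the case of infinitely many crossings. Abel-type equations with a scaling structure also arise when a nonlinearity is recovered by varying a spectral parameter \cite{IK,Kam}. No such parameter is available here.

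Section~\ref{sec:pb} formulates the problem. Section~\ref{sec:main} contains the results on uniqueness, non-uniqueness and stability. The estimator and the observer are given in Section~\ref{sec:joint}, and examples in Section~\ref{sec:ex}.

\subsection{Notation}
The number $R>0$ is fixed. Smooth means $C^\infty$, up to the boundary on closed sets. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the $L^2(0,1)$ norm and the supremum norm. For $\beta>1$ and $\phi\in C^\infty([0,R])$ we use the Gevrey norm
$$
|\phi|_\beta\coloneqq\sup_{j\geq0}\,(j!)^{-\beta}\|\phi^{(j)}\|_\infty .
$$
It is finite for analytic functions, and also for all Gevrey functions of index below $\beta$, which include bump functions. We fix a smooth $\psi\colon\R\to[0,1]$ with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[0,\infty)$. Positive constants $c,C$ may change from line to line.

\subsection{Preliminaries}
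\begin{definition}
A \emph{law} is a nondecreasing function $f\in C^1([0,R])$ with $f(0)=0$. Its primitive is $F(u)\coloneqq\int_0^uf$. A smooth law has \emph{order} $n$ if $f^{(n)}(0)$ is its first nonzero derivative at the origin.
\end{definition}

Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $\langle\cdot\rangle$ denote the mean over $\Omega$. For a law $f$ and $y\in[0,R]$, the problem
$$
\Delta\bar u=f(\bar u)\ \text{ in }\Omega,\qquad \bar u=y\ \text{ on }\partial\Omega
$$
has a unique solution $\bar u(\cdot,y)$, and $0\leq\bar u\leq y$. It minimizes the convex functional $J_f(u)\coloneqq\langle\frac12|\nabla u|^2+F(u)\rangle$. Any continuous nondecreasing extension of $f$ may be used here. The \emph{characteristic} of $f$ is the normalized total flux
$$
G_f(y)\coloneqq\frac1{|\Omega|}\int_{\partial\Omega}\partial_{\mathbf n}\bar u=\langle f(\bar u(\cdot,y))\rangle .
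$$
Writing $u=y+u_0$ with $u_0\in H_0^1(\Omega)$ and differentiating the minimum in $y$ gives $\min J_f=\int_0^yG_f$.

If $f$ is smooth, Schauder theory and the implicit function theorem give $\bar u=y\varphi(x,y)$, with $\varphi$ smooth on $\overline\Omega\times[0,R]$. By the maximum principle $\varphi$ is positive, and $\Delta\varphi(\cdot,0)=f'(0)\varphi(\cdot,0)$.

\emph{Unless stated otherwise, $\Omega=(-1,1)$.} Then $\bar u$ is even in $x$ and $G_f(y)=\bar u_x(1,y)$. We put $a(y)\coloneqq\bar u(0,y)$. For a smooth law with $k=f'(0)$,
\begin{equation}\label{eq:lin}
\varphi(x,0)=\frac{\cosh(\sqrt k\,x)}{\cosh\sqrt k},\qquad G_f'(0)=\sqrt k\tanh\sqrt k .
\end{equation}

Two classical facts will be used. By Sternberg's theorem \cite{St}, a smooth germ $a$ with $a(0)=0$ and $0<a'(0)<1$ satisfies $\Phi\circ a=a'(0)\Phi$ for some smooth germ $\Phi$ with $\Phi(0)=0$ and $\Phi'(0)=1$. By Whitney's theorem \cite{Wh}, a smooth function of $(x,y)$ that is even in $x$ is a smooth function of $(x^2,y)$.

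\section{Problem setting}\label{sec:pb}
After the known diffusion coefficient has been scaled to one, the plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
&u_t=u_{xx}-f(u),\qquad x\in(0,1),\ t\geq0,\\
&u_x(0,t)=0,\qquad u_x(1,t)=v(t),\qquad y(t)=u(1,t),
\end{aligned}
\end{equation}
with input $v$, measurement $y$ and unknown initial state in $L^2(0,1)$. The unknown function $f\colon\R\to\R$ is nondecreasing and globally Lipschitz, and its restriction to $[0,R]$ is a law. There are two goals:
\begin{itemize}
\item Decide whether the steady input-output relation $G_f$ determines $f$ on $[0,R]$;
\item Estimate $f$ and $u$ online from the boundary signals.
\end{itemize}

A natural first attempt uses the first integral of the steady equation,
\begin{equation}\label{eq:energy}
\tfrac12G_f(y)^2=F(y)-F(a(y)).
\end{equation}
If $a(y)$ were measured, summing \eqref{eq:energy} along the iterates of $a$ would give $F$. But $a(y)$ is the value at the inaccessible end, and it depends on $f$. Dropping the last term gives the approximation $f\approx G_fG_f'$, which for a linear law returns $k\tanh^2\sqrt k$ instead of $k$. The results below come from understanding the effect of this hidden value.

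\section{Main results}\label{sec:main}
\subsection{Outline of the approach}
The characteristic is measured with the compensator of \cite{BCF},
\begin{equation}\label{eq:PI}
\dot\chi=-\rho(y-y_r),\qquad v=\chi-\gamma(y-y_r),\qquad \gamma,\rho>0 .
\end{equation}
For $y_r\in[0,R]$, the closed loop has the equilibrium $\bar z(y_r)\coloneqq(\bar u(\cdot,y_r),G_f(y_r))$.

Lemma~\ref{lem:march} below shows that $G_f$ determines $f$ once $f$ is known near the origin. Near the origin, and in a suitable variable, Lemma~\ref{lem:diff} turns the problem into a delay equation whose kernel has an inverse square root singularity. This singularity produces exponential solutions with arbitrarily fast decay, and these generate the counterexamples. Uniqueness follows from excluding solutions that decay faster than every exponential, which are known as small solutions in the theory of delay equations \cite{HV}.

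\begin{lemma}\label{lem:diff}
Let $f_0,f_1$ be laws, and let $\bar u_\theta$ be the steady state for $f_\theta\coloneqq(1-\theta)f_0+\theta f_1$. Put $H\coloneqq F_1-F_0$ and $D(y)\coloneqq\int_0^y(G_{f_1}-G_{f_0})$. For every $\Omega$,
\begin{equation}\label{eq:exact}
D(y)=\int_0^1\langle H(\bar u_\theta(\cdot,y))\rangle\,d\theta .
\end{equation}
For $\Omega=(-1,1)$, one also has
\begin{equation}\label{eq:quad}
0\leq\langle H(\bar u_0(\cdot,y))\rangle-D(y)\leq\tfrac12\langle H'(\bar u_0(\cdot,y))^2\rangle .
\end{equation}
\end{lemma}
\begin{proof}
We have $D=\min J_{f_1}-\min J_{f_0}$ and $\frac{d}{d\theta}\min J_{f_\theta}=\langle H(\bar u_\theta)\rangle$, which gives \eqref{eq:exact}. The middle term of \eqref{eq:quad} equals $J_{f_1}(\bar u_0)-J_{f_1}(\bar u_1)\geq0$. With $e\coloneqq\bar u_1-\bar u_0$, convexity of $F_1$ and the equation for $\bar u_0$ give
$$
J_{f_1}(\bar u_1)-J_{f_1}(\bar u_0)\geq\langle H'(\bar u_0)e\rangle+\tfrac12\langle e_x^2\rangle .
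$$
Since $\langle e_x^2\rangle\geq\langle e^2\rangle$, the right side is at least $-\frac12\langle H'(\bar u_0)^2\rangle$.
\end{proof}

Suppose now that the law $f$ is smooth and positive on $(0,R]$, so that $0<a(y)<y$ there. Let $X\coloneqq F^{-1}$. For $0<E<F(y)$, the solution of $u''=f(u)$ that starts at $X(E)$ with zero slope reaches $y$ after the length
\begin{equation}\label{eq:Theta}
\Theta(E,y)=\int_{X(E)}^y\frac{du}{\sqrt{2(F(u)-E)}}=\int_0^{\sqrt{2(F(y)-E)}}X'(E+v^2/2)\,dv .
\end{equation}
The last expression shows that $\Theta$ is smooth. It also shows that $\Theta_E<0$, because $X'>0$ and $X''\leq0$. For $p>0$ we have $G_f(y)=p$ if and only if $E=F(y)-p^2/2$ is positive and $\Theta(E,y)=1$.

\begin{lemma}\label{lem:march}
Let all laws in this statement be smooth and positive away from the origin.
\begin{itemize}
\item[(i)] Two laws with the same characteristic that agree near $0$ agree on $[0,R]$.
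\item[(ii)] Let $f'>0$ on $(0,R]$. Let $f_\epsilon$ be laws on a fixed interval $[0,r]\subset[0,R]$, with $G_{f_\epsilon}=G_f$ there. Assume that, as $\epsilon\to0$, they converge to $f$ uniformly, and in $C^\infty$ on compact subsets of $(0,r]$. Then for small $\epsilon$ they extend to laws on $[0,R]$ with the same properties and with $f_\epsilon'>0$ on $[r,R]$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $G=G_f$ and $E(y)=F(y)-G(y)^2/2=F(a(y))$. Let $b<b'\leq R$ with $a(b')<b$, so that $E<F(b)$ on $[b,b']$. Differentiate $\Theta(E(y),y)=1$, splitting the first integral in \eqref{eq:Theta} at $b$. For $y\in[b,b']$ this gives
\begin{equation}\label{eq:march}
E'(y)=-\frac1{G(y)}\left[\Theta_E(E(y),b)+\int_b^y\big(G(u)^2+2E(u)-2E(y)\big)^{-3/2}du\right]^{-1}.
\end{equation}
The bracket equals $\Theta_E(E(y),y)<0$, and the base of the power is at least $2(F(b)-E(b'))>0$. Thus \eqref{eq:march} is a Volterra equation whose right side is Lipschitz for the supremum norm near the solution $E$. It involves the law only through $G$, $E(b)$ and $\Theta_E(\cdot,b)$. The last two are determined by $G$ and $f|_{[0,b]}$. By Gronwall's lemma, agreement of two laws on $[0,b]$ therefore extends beyond $b$. This proves (i).

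For (ii), let $d_0\coloneqq\min_{[r/2,R]}(y-a(y))>0$, and take $b=r-d_0/3$ and $b'=\min\{R,r+d_0/3\}$. Consider \eqref{eq:march} with $E(b)$ and $\Theta_E(\cdot,b)$ computed from $f_\epsilon$. By Picard iteration and Gronwall's lemma, for small $\epsilon$ it has a solution $E_\epsilon$ on $[b,b']$, and $E_\epsilon\to E$ uniformly. Differentiating the equation gives convergence in $C^\infty$.

By uniqueness, $E_\epsilon+G^2/2=F_\epsilon$ on $[b,r]$. This formula therefore extends $F_\epsilon$ smoothly up to $b'$, with $F_\epsilon''>0$ on $[b,b']$ for small $\epsilon$. Equation \eqref{eq:march} says that the length \eqref{eq:Theta} for the extended law is constant along $(E_\epsilon(y),y)$, so it equals one. Hence $G_{f_\epsilon}=G$ up to $b'$. Finitely many such steps, with the same $d_0$, reach $R$.
\end{proof}

\subsection{Well-posedness and convergence analysis}
The Lyapunov function used in \cite{BCF} for linear laws also works for \eqref{eq:sys}.

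\begin{proposition}\label{prop:PI}
For each constant $y_r\in[0,R]$ and each initial condition in $L^2(0,1)\oplus\R$, the closed loop \eqref{eq:sys}, \eqref{eq:PI} has a unique global mild solution $z=(u,\chi)$. There are $c>0$ and an equivalent norm $\|\cdot\|_*$, both independent of $y_r$, such that
$$
\|z(t)-\bar z(y_r)\|_*\leq e^{-ct}\|z(0)-\bar z(y_r)\|_* .
$$
\end{proposition}
\begin{proof}
The error $(\tilde u,\tilde\chi)\coloneqq z-\bar z$ satisfies
$$
\tilde u_t=\tilde u_{xx}-g,\qquad \tilde u_x(0)=0,\qquad \tilde u_x(1)=\tilde\chi-\gamma\tilde u(1),\qquad \dot{\tilde\chi}=-\rho\tilde u(1),
$$
where $g\coloneqq f(\bar u+\tilde u)-f(\bar u)$. Note that $\tilde ug\geq0$ and $|g|\leq C|\tilde u|$. The linear part generates a strongly continuous semigroup \cite[Proposition 1]{BCF}, and the perturbation is globally Lipschitz. Solutions therefore exist globally, depend continuously on the data, and are strong for data in the domain of the generator \cite[Section 6.1]{Pazy}. It suffices to consider such data.

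Let $V\coloneqq\frac12\|\tilde u\|^2+\frac1{2\rho}\tilde\chi^2-\varepsilon\tilde\chi\int_0^1\tilde u$. We have
$$
\frac{d}{dt}\Big(\tilde\chi\int_0^1\tilde u\Big)=-\rho\tilde u(1)\int_0^1\tilde u+\tilde\chi\Big(\tilde\chi-\gamma\tilde u(1)-\int_0^1g\Big).
$$
Integration by parts and Young's inequality then give
$$
\dot V\leq-\|\tilde u_x\|^2-\gamma\tilde u(1)^2-\tfrac\varepsilon2\tilde\chi^2+C\varepsilon\big(\|\tilde u\|^2+\tilde u(1)^2\big).
$$
Moreover $\|\tilde u\|^2\leq2\|\tilde u_x\|^2+2\tilde u(1)^2$. So for small $\varepsilon$, $V^{1/2}$ is an equivalent norm and $\dot V\leq-2cV$.
\end{proof}

\subsection{Recovery of the unknown law}
For $L>0$ and a possibly complex $\kappa\in C^1([0,L])$, define
$$
M_\kappa(z)\coloneqq z\int_0^L\frac{\kappa(s)}{\sqrt{L-s}}\,e^{-zs}ds,\qquad W(z)\coloneqq1+|z|^{1/2}e^{-L\Re z}.
$$
Part (b) of the next lemma is a division estimate in the manner of Ehrenpreis and Malgrange; see \cite[Section 7.3]{Hor}. What matters is that its constant does not depend on $z_0$.

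\begin{lemma}\label{lem:symbol}
The following statements hold, where in (b)--(d) it is assumed that $\kappa>0$ on $[0,L]$.
\begin{itemize}
\item[(a)] $|M_\kappa(z)|\leq C\|\kappa\|_{C^1}W(z)$ for $\Re z\geq0$.
\item[(b)] There is $C$ such that, for all $z_0$ with $\Re z_0\geq1$ and all entire $\phi$,
$$
W(z_0)^2|\phi(z_0)|^2\leq C\iint_{|z-z_0|<1/4}|M_\kappa\phi|^2 .
$$
\item[(c)] $M_\kappa$ has zeros with arbitrarily large real part.
\item[(d)] On each line $\Re z=\sigma>0$ that contains no zero, $|M_\kappa(z)|\geq c_\sigma|z|^{1/2}$ for some $c_\sigma>0$.
\end{itemize}
\end{lemma}
\begin{proof}
First take $\kappa=1$ and $0\leq\arg z\leq\pi/2$. By Cauchy's theorem, the integral over $[0,L]$ is the difference of the integrals along the rays from $0$ and from $L$ in the direction $e^{-i\pi/4}$. Since $\Re(ze^{-i\pi/4})\geq|z|/\sqrt2$, the first is $L^{-1/2}z^{-1}+O(|z|^{-2})$. The second equals $-i\sqrt{\pi/z}\,e^{-Lz}$. The lower quadrant follows by conjugation.

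For general $\kappa$, the function $q(s)\coloneqq(\kappa(s)-\kappa(L))/\sqrt{L-s}$ vanishes at $L$, and $\|q'\|_{L^1}\leq C\|\kappa\|_{C^1}$. Its contribution to $M_\kappa$ is $q(0)+\int_0^Lq'(s)e^{-zs}ds$. This proves (a). The Riemann--Lebesgue lemma also gives
\begin{equation}\label{eq:asym}
M_\kappa(z)=\kappa(0)L^{-1/2}\pm i\kappa(L)\sqrt{\pi z}\,e^{-Lz}+o(1)
\end{equation}
as $|z|\to\infty$ with $\Re z\geq0$ and $\pm\Im z\geq0$. This implies (d).

Now let $z_j$ be any sequence with $\Re z_j\geq1$. We claim that a subsequence of $M_\kappa(z_j+\zeta)/W(z_j)$ converges uniformly for $|\zeta|\leq1/2$ to a holomorphic function that is not identically zero. For bounded $z_j$ this holds because $M_\kappa>0$ on $(0,\infty)$. If $|z_j|\to\infty$, then \eqref{eq:asym} gives a limit $c_1+c_2e^{-L\zeta}$ with
$$
c_1=\kappa(0)L^{-1/2}\lim\frac1{W(z_j)},\qquad |c_2|=\kappa(L)\sqrt\pi\,\lim\frac{W(z_j)-1}{W(z_j)} .
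$$
When $\Im z_j$ stays bounded, the middle term of \eqref{eq:asym} tends to zero, so its sign plays no role. The numbers $c_1,c_2$ cannot both vanish, and the claim follows.

If (b) failed, there would be $z_j$ and $\phi_j$ with $\phi_j(z_j)=1$ and $W(z_j)^{-2}\iint|M_\kappa\phi_j|^2\to0$. The limit function has no zero on some closed annulus centered at $0$ and contained in $|\zeta|<1/4$. Then $\phi_j(z_j+\cdot)\to0$ in $L^2$ of this annulus, which contradicts the mean value property.

For (c), choose $\Re z_j=j$ and $|z_j|=e^{2Lj}$ for large $j$, so that $W(z_j)=2$. The convergence is then locally uniform on $\mathbb C$, and $c_1c_2\neq0$. The limit has zeros, and Hurwitz's theorem applies.
\end{proof}

The next lemma is a Carleman-type estimate. Write $\|g\|_\sigma\coloneqq\|e^{\sigma t}g\|_{L^2(\R)}$. Call a smooth function \emph{small} if it and all its derivatives decay faster than every exponential as $t\to+\infty$.

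\begin{lemma}\label{lem:carleman}
Let $\kappa(\varrho,s)$ be smooth and positive on $[0,r_0]\times[0,L]$. Set
$$
(A_rh)(t)\coloneqq\int_0^L\frac{\kappa(re^{-t},s)}{\sqrt{L-s}}\,h(t+s)\,ds\quad\text{for }t\geq0,
$$
and $A_rh(t)\coloneqq0$ for $t<0$. There are $r\in(0,r_0/e)$ and $C$ such that
$$
\|g\|_\sigma\leq C\|A_rg'\|_{\sigma+1/4}
$$
for all $\sigma\geq1$ and all small functions $g$ supported in $[L,\infty)$.
\end{lemma}
\begin{proof}
The transform $\hat g(z)\coloneqq\int e^{zt}g(t)\,dt$ is entire. By Plancherel's theorem,
$$
N_\sigma^2\coloneqq\int_\R|W\hat g|^2(\sigma+i\omega)\,d\omega
$$
is finite and at least $2\pi\|g\|_\sigma^2$. For $b\in C^1([0,L])$, let $T_b$ be the operator in the statement with $\kappa(re^{-t},s)$ replaced by $b(s)$. The transform of $T_bg'$ is $-M_b\hat g$. By Lemma~\ref{lem:symbol}(a),
\begin{equation}\label{eq:upper}
\|T_bg'\|_\sigma\leq C\|b\|_{C^1}N_\sigma .
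\end{equation}
Let $\kappa_0\coloneqq\kappa(0,\cdot)$. Integrating Lemma~\ref{lem:symbol}(b) along the line $\Re z_0=\sigma$ gives
\begin{equation}\label{eq:lower}
N_\sigma^2\leq C\int_{\sigma-1/4}^{\sigma+1/4}\|T_{\kappa_0}g'\|_{\sigma'}^2\,d\sigma'\leq C\|T_{\kappa_0}g'\|_{\sigma+1/4}^2 .
\end{equation}
The last step uses that $T_{\kappa_0}g'$ is supported in $[0,\infty)$.

The function $\psi(t)e^{t/4}(\kappa(re^{-t},s)-\kappa_0(s))$ vanishes for $t\leq-1$. It is $O(re^{-3t/4})$, and so is each of its derivatives. By Fourier inversion in $t$, it equals $\int e^{i\tau t}b_\tau(s)\,d\tau$ with $\|b_\tau\|_{C^1}\leq Cr/(1+\tau^2)$. Minkowski's inequality and \eqref{eq:upper} give
$$
\|(A_r-T_{\kappa_0})g'\|_{\sigma+1/4}\leq\int_\R\|T_{b_\tau}g'\|_\sigma\,d\tau\leq CrN_\sigma .
$$
None of the constants depends on $\sigma$ or $r$. For small $r$, this term is absorbed in \eqref{eq:lower}.
\end{proof}

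\begin{theorem}\label{th:unique}
Let $f_0,f_1$ be smooth laws with $f_0'(0)>0$. If $G_{f_0}=G_{f_1}$ on $[0,R]$, then $f_0=f_1$ on $[0,R]$.
\end{theorem}
\begin{proof}
Let $\bar u$, $\varphi$ and $a$ refer to $f_0$, and let $H=F_1-F_0$. By \eqref{eq:quad},
\begin{equation}\label{eq:H}
|\langle H(\bar u(\cdot,y))\rangle|\leq\tfrac12\max_{[a(y),y]}|H'|^2 .
\end{equation}

\emph{Step 1: all derivatives of $H$ vanish at $0$.} By \eqref{eq:lin}, $f_1'(0)=f_0'(0)\eqqcolon k$, so $H=O(u^3)$. Suppose $H=h_ju^j+O(u^{j+1})$ with $j\geq3$. The left side of \eqref{eq:H} is $|h_j|\langle\varphi(\cdot,0)^j\rangle y^j+O(y^{j+1})$, while the right side is $O(y^{2j-2})$. Hence $h_j=0$.

\emph{Step 2: reduction to a constant delay.} Let $L\coloneqq\log\cosh\sqrt k>0$, so that $a'(0)=e^{-L}$. Sternberg's theorem gives $\Phi$ with $\Phi(a(y))=e^{-L}\Phi(y)$. For small $y\geq0$, the function
$$
q(x,y)\coloneqq\log\frac{\Phi(\bar u(x,y))}{\Phi(a(y))}
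$$
is smooth and even in $x$. It satisfies $q(0,y)=0$, $q(1,y)=L$ and $q(x,0)=\log\cosh(\sqrt k\,x)$. By Whitney's theorem it is a smooth function of $(x^2,y)$, and its derivative with respect to $x^2$ is positive for small $y$.

Inverting this relation, $x^2$ is $q$ times a smooth positive function of $(q,y)$. On $[0,1]$, $dx$ is therefore $q^{-1/2}dq$ times a smooth positive function. With $s=L-q$ and $\varrho=\Phi(y)$ we have $\Phi(\bar u)=\varrho e^{-s}$, and so
$$
\langle H(\bar u(\cdot,y))\rangle=\int_0^L\frac{\kappa(\varrho,s)}{\sqrt{L-s}}\,H\big(\Phi^{-1}(\varrho e^{-s})\big)\,ds
$$
with $\kappa$ as in Lemma~\ref{lem:carleman}. Take $r$ from that lemma and put
$$
g(t)\coloneqq-\int_t^\infty H\big(\Phi^{-1}(re^{-t'})\big)\,dt',\qquad t\geq0 .
$$
By Step 1, $g$ is small. By \eqref{eq:H} and the Gagliardo--Nirenberg inequality on $(t,t+L)$,
\begin{equation}\label{eq:rem}
|A_rg'(t)|\leq Ce^{2t}\max_{[t,t+L]}|g''|^2\leq Ce^{2t}\|g\|_{H^5(t,t+L)}\|g\|_{L^2(t,t+L)}\leq Ce^{-2t}\|g\|_{L^2(t,t+L)} .
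\end{equation}

\emph{Step 3: $H$ vanishes near $0$.} Let $g_1(t)\coloneqq\psi(t-L-1)g(t)$ and $T\geq L+1$. The function $A_rg_1'$ is bounded on $[0,T]$. On $[T,\infty)$, \eqref{eq:rem} holds with $g_1$ in place of $g$. Lemma~\ref{lem:carleman} gives, for all $\sigma\geq1$,
$$
\|g_1\|_\sigma^2\leq Ce^{(2\sigma+1)T}+C\int_T^\infty e^{(2\sigma-3)t}\int_t^{t+L}g_1(t')^2\,dt'\,dt\leq Ce^{(2\sigma+1)T}+CLe^{-3T}\|g_1\|_\sigma^2,
$$
where $C$ is independent of $\sigma$ and $T$. Fix $T$ with $CLe^{-3T}\leq1/2$. Then $e^{-\sigma T}\|g_1\|_\sigma$ stays bounded as $\sigma\to\infty$, which forces $g=0$ on $(T,\infty)$. Thus $f_0=f_1$ near $0$. Both laws are positive on $(0,R]$, so Lemma~\ref{lem:march}(i) completes the proof.
\end{proof}

\subsection{Indistinguishable laws}
Neither smoothness nor the condition $f_0'(0)>0$ can be dropped from Theorem~\ref{th:unique}.

\begin{theorem}\label{th:twins}
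Let $f$ be a smooth law of finite order $n$, with $f'>0$ on $(0,R]$. If $n=1$, let $m$ be any positive integer. If $n\geq2$, let $m=\infty$. Then for all small $\epsilon>0$ there are laws $f_\epsilon\in C^m([0,R])\cap C^\infty((0,R])$, with $f_\epsilon'>0$ on $(0,R]$, such that
$$
f_\epsilon\neq f,\qquad G_{f_\epsilon}=G_f\ \text{ on }[0,R],\qquad f_\epsilon\to f\ \text{ in }C^m([0,R])\ \text{ as }\epsilon\to0 .
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:march}(ii), it is enough to construct the laws near the origin.

\emph{Step 1: a scalar equation.} The function $G\coloneqq G_f=\langle f(y\varphi)\rangle$ is $y^n$ times a smooth positive function, so it is invertible for small $y\geq0$. For a function $Z$ and small $E,p>0$, put
$$
\mathcal F_Z(E,p)\coloneqq\int_0^p\big(Z(E+v^2/2)-G^{-1}(v)\big)\,dv-E .
$$
Let $Z$ be the inverse of the primitive of a law $\tilde f$ that is smooth and positive away from $0$, and let $y=Z(E+p^2/2)$. Then $\partial_p\mathcal F_Z=0$ means $G(y)=p$. By \eqref{eq:Theta}, $\partial_E\mathcal F_Z=0$ means $G_{\tilde f}(y)=p$.

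Consequently, if $\mathcal F_Z$ and $\partial_p\mathcal F_Z$ vanish along a smooth curve $p=p(E)$, then so does $\partial_E\mathcal F_Z$, and $G_{\tilde f}=G$ at the corresponding values of $y$. For $Z=X$ the two derivatives vanish together. Thus $\mathcal F_X$ is constant along any smooth curve on which $\partial_p\mathcal F_X=0$, and the constant is zero if the curve tends to the origin.

\emph{Step 2: change of variables.} For large $t$, let
$$
\nu(t)\coloneqq\begin{cases}e^{-t},&n=1,\\ ((n-1)t)^{-1/(n-1)},&n\geq2,\end{cases}\qquad \E(t)\coloneqq\frac{\nu(t)^{n+1}}{n+1}.
$$
Then $\nu'=-\nu^n$ and $\E'=-\nu^{2n}$. We look for $Z$ in the form
\begin{equation}\label{eq:Z}
Z(\E(t))=X(\E(t))+\nu(t)^n\xi(t).
\end{equation}

Call a function of $t$ and of other bounded variables \emph{regular} if it is a smooth function of $\nu(t)$ and of those variables, up to $\nu=0$. A regular function has bounded derivatives of all orders, and it is within $O(\nu(t))$ of its limit as $t\to\infty$. The ratio $X(\E(t))/\nu(t)$ is regular with a positive limit. The ratio $\nu(t-s)/\nu(t)$ is regular, with limit $e^s$ if $n=1$ and limit $1$ if $n\geq2$. Put
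$$
P(t,s)\coloneqq\sqrt{2(\E(t-s)-\E(t))},\qquad K(t,s)\coloneqq\frac{\nu(t-s)^{3n}}{\nu(t)^{2n}P(t,s)} .
$$
Then $\sqrt s\,K(t,s)$ is regular, has a positive limit, and equals $2^{-1/2}$ at $s=0$ for every $t$. If $K_\infty(s)$ denotes the limit of $K(t,s)$, it follows that $K-K_\infty$ is $\sqrt s$ times a regular function with limit zero.

Consider the following equation for $\ell$:
\begin{equation}\label{eq:ell}
P(t,\ell)=G\big(X(\E(t-\ell))+\nu(t-\ell)^nw\big).
\end{equation}
After division by $\nu(t-\ell)^n$, both sides are regular for $\ell>0$ and small $w$. If $n=1$ and $k=f'(0)$, the limit equation is
$$
\sqrt{1-e^{-2\ell}}=(1+\sqrt k\,w)\tanh\sqrt k .
$$
If $n\geq2$, the limit equation says that $\sqrt{2\ell}$ equals a positive constant. In both cases there is a simple root $\ell=L>0$ at $w=0$. The implicit function theorem gives a regular solution $\ell(t,w)\in(L/2,2L)$ of \eqref{eq:ell}, for large $t$ and small $w$.

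If $t$ is large and $\xi$ has small $C^1$ norm, the contraction principle defines $w(t)$ and $\tau(t)$ by
$$
w(t)=\xi(\tau(t)),\qquad \tau(t)=t-\ell(t,w(t)),
$$
and
$$
\tau'=\frac{1-\ell_t}{1+\ell_w\,\xi'\circ\tau}\in[\tfrac12,2].
$$
Let $p(t)\coloneqq P(t,\ell(t,w(t)))$ and $p_0(t)\coloneqq P(t,\ell(t,0))$. By \eqref{eq:ell}, $\partial_p\mathcal F_Z(\E,p)=0$ and $\partial_p\mathcal F_X(\E,p_0)=0$. By Step 1, $\mathcal F_X(\E,p_0)=0$, and so
$$
\mathcal F_Z(\E,p)=\int_0^p(Z-X)(\E+v^2/2)\,dv+\int_{p_0}^p\big(X(\E+v^2/2)-G^{-1}(v)\big)\,dv .
$$
Substitute $v=P(t,s)$ in the first integral and $v=P(t,\ell(t,w'))$ in the second, and use \eqref{eq:ell}. After division by $\nu(t)^{2n}$, the equation $\mathcal F_Z(\E,p)=0$ becomes $\mathcal A\xi+\mathcal N(\xi)=0$, where
$$
\begin{aligned}
\mathcal A\xi(t)&\coloneqq\int_0^LK_\infty(s)\xi(t-s)\,ds,\\
\mathcal N(\xi)(t)&\coloneqq\int_0^L(K-K_\infty)\,\xi(t-s)\,ds+\int_L^{\ell(t,w(t))}K\,\xi(t-s)\,ds-Q(t,w(t)),\\
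Q(t,w)&\coloneqq\int_0^wK(t,\ell(t,w'))\,\ell_w(t,w')\,w'\,dw' .
\end{aligned}
$$

\emph{Step 3: estimates.} The operator $\mathcal A$ multiplies $\hat\xi(z)$ by $e^{Lz}M_\kappa(z)/z$, where $\kappa(s)=\sqrt{L-s}\,K_\infty(L-s)>0$. Choose $\sigma>0$ such that the line $\Re z=\sigma$ contains no zero of $M_\kappa$, with $\sigma>m$ if $n=1$. By Lemma~\ref{lem:symbol}(c), there is a zero $z_0$ with $\Re z_0>\sigma$. For a large $t_0$, to be fixed later, set
$$
\|\xi\|_{(j)}\coloneqq\|e^{\sigma(t-t_0)}\xi\|_{H^j(\R)},\qquad \psi_0(t)\coloneqq\psi(t-t_0).
$$
The constants in this step do not depend on $t_0$. By Lemma~\ref{lem:symbol}(d), the inverse Fourier multiplier satisfies
\begin{equation}\label{eq:Ainv}
\|\mathcal A^{-1}h\|_{(j)}\leq C\|h\|_{(j+1/2)} .
\end{equation}
We claim that, when $\|\xi\|_{(3)}$ is small,
\begin{align}
\|\psi_0\mathcal N(\xi)\|_{(0)}&\leq C\big(\nu(t_0)+\|\xi\|_{(3)}\big)\|\xi\|_{(3)},\label{eq:N1}\\
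\|\psi_0\mathcal N(\xi)\|_{(j+1)}&\leq C_j\|\xi\|_{(j)},\qquad j=3,\tfrac72,4,\dots,\label{eq:N2}
\end{align}
where $C_j$ depends on an upper bound for $\|\xi\|_{(j)}$. Only the values of $\xi$ on $[t_0-1-2L,\infty)$ enter. On this half-line, $|\xi^{(i)}|\leq C\|\xi\|_{(i+1)}$ by the Sobolev embedding.

For \eqref{eq:N1}, note that $|K-K_\infty|\leq C\nu$, $|\ell-L|\leq C(\nu+|w|)$ and $|Q|\leq Cw^2$. Therefore
$$
|\mathcal N(\xi)(t)|\leq C\big(\nu(t)+|w(t)|\big)\max_{[t-2L,t]}|\xi| .
$$
As a function of $t$, the maximum has $\|\cdot\|_{(0)}$ norm at most $C\|\xi\|_{(1)}$. This gives \eqref{eq:N1}.

For \eqref{eq:N2}, differentiate $\mathcal N(\xi)$ with $t-s$ as the variable of integration. The terms containing $dw/dt$, which come from the upper limit and from $Q$, cancel. With $\mathsf D\coloneqq\partial_t+\partial_s$, the result is
$$
\mathcal N(\xi)'=K_\infty(L)\xi(t-L)+\int_0^L\mathsf D(K-K_\infty)\,\xi(t-s)\,ds+\int_L^\ell(\mathsf DK)\,\xi(t-s)\,ds-\Gamma(t,w)\,w .
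$$
Here $\Gamma\coloneqq(1-\ell_t)K(t,\ell)+Q_t/w$ is regular. The kernel $\mathsf D(K-K_\infty)$ and all its $t$-derivatives are $O(s^{-1/2})$. After multiplication by $\psi_0$, the first two terms are thus bounded linear operators for every $\|\cdot\|_{(j)}$.

Differentiating the third term gives an integral of the same type, plus regular multiples of $\xi(t-L)$ and of $\tau'w$. By induction, for an integer $j\geq3$, the $j$-th derivative of the last two terms has the form $b_j\,\xi^{(j)}\circ\tau+r_j$. The coefficient $b_j$ is a regular function of $(t,\xi\circ\tau,\xi'\circ\tau)$, so it is bounded and Lipschitz in $t$. The remainder $r_j$ is a finite sum of terms of three kinds:
\begin{itemize}
\item integrals over $[L,\ell]$ of a regular function times $\xi(t-s)$;
\item regular multiples of $\xi^{(i)}(t-L)$ with $i<j$;
\item nonempty products of factors $\xi^{(i)}\circ\tau$ with $i<j$, times coefficients of the same type as $b_j$.
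\end{itemize}
Each term of $r_j'$ contains at most one derivative of $\xi$ of order $j$. Estimating one factor of highest order in the weighted $L^2$ norm, and the others uniformly, gives $\|\psi_0r_j\|_{(1)}\leq C_j\|\xi\|_{(j)}$. The lower derivatives of $\mathcal N(\xi)$ are bounded in the same way.

Finally, the linear map $h\mapsto\psi_0b_j\,h\circ\tau$ is bounded for $\|\cdot\|_{(0)}$ and for $\|\cdot\|_{(1)}$, because $\tau'\in[\frac12,2]$ and $|t-\tau|\leq2L$. By interpolation it is bounded for $\|\cdot\|_{(1/2)}$. This proves \eqref{eq:N2} for $j$ and for $j+\frac12$.

\emph{Step 4: fixed point.} Interpolate between \eqref{eq:N1} and \eqref{eq:N2} with $j=3$, and use \eqref{eq:Ainv}. This gives
\begin{equation}\label{eq:smallN}
\|\mathcal A^{-1}\psi_0\mathcal N(\xi)\|_{(3)}\leq C\big(\nu(t_0)+\|\xi\|_{(3)}\big)^{1/8}\|\xi\|_{(3)} .
\end{equation}
Let $\xi_0(t)\coloneqq\psi_0(t+L)\Re e^{-z_0(t-t_0)}$. Its norms $\|\xi_0\|_{(j)}$ are finite and independent of $t_0$. Moreover $\xi_0(t_0)=1$, and $\mathcal A\xi_0=0$ on $[t_0,\infty)$. By \eqref{eq:smallN}, we can fix $t_0$ such that, for all small $\epsilon$, the map
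$$
\xi\mapsto\epsilon\xi_0-\mathcal A^{-1}\psi_0\mathcal N(\xi)
$$
sends the ball of real functions with $\|\xi-\epsilon\xi_0\|_{(3)}\leq\epsilon/2$ into itself.

This ball is convex, and it is compact and metrizable in the weak topology. Weak convergence in it implies locally uniform convergence, hence pointwise convergence of $\psi_0\mathcal N(\xi)$. Together with \eqref{eq:N2} and \eqref{eq:Ainv}, this shows that the map is weakly continuous. The Schauder--Tychonoff theorem gives a fixed point $\xi_\epsilon$.

The fixed point satisfies $\mathcal A\xi_\epsilon+\mathcal N(\xi_\epsilon)=0$ on $[t_0,\infty)$, and $\xi_\epsilon(t_0)\geq\epsilon/2$. Each application of \eqref{eq:N2} and \eqref{eq:Ainv} gains half a derivative. Hence $\|\xi_\epsilon\|_{(j)}\leq C_j\epsilon$ for every $j$.

\emph{Step 5: the laws.} Define $Z$ by \eqref{eq:Z} with $\xi=\xi_\epsilon$, for $t\geq t_0-2L$. Define $t(u)$ by $\E(t(u))=F(u)$, and let $S(u)\coloneqq Z(F(u))$. The map $u\mapsto\nu(t(u))$ is a smooth diffeomorphism up to $u=0$, and $\partial_\nu=-\nu^{-n}\partial_t$. Therefore
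$$
\Big|\frac{d^j}{du^j}(S(u)-u)\Big|\leq C_j\,\epsilon\,u^{n-nj}e^{-\sigma t(u)},\qquad j\geq0 .
$$
If $n=1$, then $e^{-\sigma t(u)}=O(u^\sigma)$ with $\sigma>m$. If $n\geq2$, then $e^{-\sigma t(u)}\leq\exp(-cu^{1-n})$. In both cases $S$ is of class $C^{m+1}$, agrees with the identity to that order at $0$, and tends to the identity in $C^{m+1}$.

Let $r\coloneqq X(\E(t_0-L/4))$ and $f_\epsilon\coloneqq(F\circ S^{-1})'$ on $[0,r]$. Then $f_\epsilon\to f$ in $C^m([0,r])$, and in $C^\infty$ on compact subsets of $(0,r]$. The derivatives of $f_\epsilon$ and $f$ at $0$ agree up to order $m\geq n$. Hence $f_\epsilon'>0$ on $(0,r]$ for small $\epsilon$, and $f_\epsilon$ is a law whose primitive has inverse $Z$.

For small $\epsilon$, the values $y=Z(\E(\tau(t)))$ with $t\geq t_0$ cover $(0,r]$, because $\tau(t_0)<t_0-L/2$. Step 1 gives $G_{f_\epsilon}=G$ on $[0,r]$. Finally, $Z(\E(t_0))$ is less than $r$ and differs from $X(\E(t_0))$, so $f_\epsilon\neq f$.
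\end{proof}

The two theorems give an exact criterion.

\begin{corollary}
Let $f$ be a smooth law of finite order, with $f'>0$ on $(0,R]$. Its characteristic determines it among smooth laws if and only if $f'(0)>0$.
\end{corollary}

\subsection{Stability of the recovery}
In this subsection $\Omega$ is any smooth bounded domain in $\R^d$, $d\geq1$. By Theorem~\ref{th:twins}, a bound on finitely many derivatives cannot give stability in this generality. A Gevrey bound does. We first record two standard properties of Gevrey functions.

\begin{lemma}\label{lem:gevrey}
Let $\beta>1$.
\begin{itemize}
\item[(a)] If $f$ is a law with $|f|_\beta\leq B$, then $\|\partial_y^j\phi(\bar u)\|_\infty\leq|\phi|_\beta\,C^j(j!)^\beta$ for all $\phi$ and $j$, where $C=C(B,\Omega)$.
\item[(b)] If $\phi\in C^\infty([0,1])$ and $\|\phi^{(j)}\|_\infty\leq C_0^{j+1}(j!)^\beta$ for all $j$, then there is $C=C(C_0,\beta)$ such that, for all integers $1\leq j\leq N$,
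$$
\|\phi^{(j)}\|_\infty\leq(CN^{\beta+1})^j\big(\|\phi\|_\infty+e^{-N}\big).
$$
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $b_j\coloneqq(j!)^{-\beta}\|\partial_y^j\bar u\|_\infty$. For positive integers $j_1,\dots,j_l$ with sum $j$ one has $l!\,j_1!\cdots j_l!\leq j!$. For $j\geq1$, Fa\`a di Bruno's formula therefore gives
$$
(j!)^{-\beta}\|\partial_y^j\phi(\bar u)\|_\infty\leq|\phi|_\beta\sum_{l\geq1}\ \sum_{j_1+\dots+j_l=j}b_{j_1}\cdots b_{j_l}.
$$
By the maximum principle, $b_1\leq1$. For $j\geq2$, the function $\partial_y^j\bar u$ vanishes on $\partial\Omega$, and $(\Delta-f'(\bar u))\partial_y^j\bar u$ consists of the terms with $l\geq2$ in the formula for $\partial_y^jf(\bar u)$. Since $f'\geq0$, we get $b_j\leq C_\Omega B\sum_{l\geq2}\sum b_{j_1}\cdots b_{j_l}$.

Let $b(\zeta)$ be the solution of $b=\zeta+C_\Omega Bb^2/(1-b)$ that is analytic at $0$ with $b(0)=0$. Its Taylor coefficients dominate the $b_j$. The displayed double sum is then dominated by the $j$-th coefficient of $b/(1-b)$, which is at most $C^j$.

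(b) Assume $C_0\geq1$. On an interval of length $h\coloneqq N^{1-\beta}/(eC_0)$, write $\phi$ as its Taylor polynomial of degree $N-1$ plus a remainder. For $0\leq j\leq N$, the $j$-th derivative of the remainder is at most
$$
C_0^{N+1}(N!)^\beta\frac{h^{N-j}}{(N-j)!}\leq C_0e^{-N}(N/h)^j .
$$
By Markov's inequality, the $j$-th derivative of the polynomial is at most $(2N^2/h)^j(\|\phi\|_\infty+C_0e^{-N})$.
\end{proof}

\begin{theorem}\label{th:stable}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $\beta>1$ and $B\geq1$. Let $\mathcal C$ be the set of laws with $|f|_\beta\leq B$ and $f'(0)\geq1/B$. There is $\delta_0>0$ such that, for all $f_0,f_1\in\mathcal C$ and $0<\delta\leq\delta_0$,
$$
\|G_{f_1}-G_{f_0}\|_\infty\leq\delta\quad\Longrightarrow\quad\|f_1-f_0\|_\infty\leq\delta\exp\big(|\log\delta|^{3/4}\big).
$$
\end{theorem}
\begin{proof}
Use the notation of Lemma~\ref{lem:diff}, write $\bar u_\theta=y\varphi_\theta$, and let $N\coloneqq\lceil|\log\delta|\rceil\geq2$. All constants depend only on $\Omega$, $R$, $\beta$ and $B$. We have $\|D\|_\infty\leq R\delta$. For $b\in(0,R]$, put $H_b(s)\coloneqq H(bs)$ and $D_b(s)\coloneqq D(bs)$ on $[0,1]$. By \eqref{eq:exact} and Lemma~\ref{lem:gevrey}(a), these functions satisfy the hypothesis of Lemma~\ref{lem:gevrey}(b), uniformly in $b$.

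\emph{Step 1: from one scale to the next.} For $f\in\mathcal C$ we have $\Delta\varphi=\big(\int_0^1f'(s\bar u)\,ds\big)\varphi$, with a positive coefficient. By the strong maximum principle and Hopf's lemma, $0<\varphi<1$ in $\Omega$ and $\partial_{\mathbf n}\varphi>0$ on $\partial\Omega$. The set $\mathcal C$ is convex and compact in $C^\infty$. By Schauder estimates, the corresponding functions $\varphi$ form a compact subset of $C^\infty(\overline\Omega\times[0,R])$. So there are $q,c_0\in(0,1)$ such that $\varphi\geq c_0$ everywhere, and $|\nabla\varphi|\geq c_0$ wherever $\varphi\geq q^3$.

By the coarea formula, the distribution of $\varphi_\theta(x,y)$, for $(x,\theta)$ uniform in $\Omega\times[0,1]$, has a density $\mu(s,y)$ on $q^2\leq s\leq1$. This density is bounded in $C^1$, and $\mu(1,y)\geq c$.

Let $\vartheta$ be a smooth cutoff equal to $0$ on $[0,q^2]$ and to $1$ on $[q,1]$. For $\eta\in[q^2,1]$, identity \eqref{eq:exact} at $y=b\eta$ reads
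$$
\int_{q^2}^\eta(\vartheta H_b)(s)\,\frac{\mu(s/\eta,b\eta)}{\eta}\,ds=D_b(\eta)-\int_0^1\Big\langle\big((1-\vartheta)H_b\big)\big(\eta\varphi_\theta(\cdot,b\eta)\big)\Big\rangle\,d\theta .
$$
The $\eta$-derivative of the right side is at most $C(\|D_b'\|_\infty+\|H_{qb}\|_{C^1})$ in absolute value. Differentiating the left side and using Gronwall's lemma gives the same bound for $\vartheta H_b$. Lemma~\ref{lem:gevrey}(b) then yields
\begin{equation}\label{eq:step}
\|H_b\|_\infty+\delta\leq N^C\big(\|H_{qb}\|_\infty+\delta\big),\qquad 0<b\leq R .
\end{equation}

\emph{Step 2: the smallest scale.} Let $J\coloneqq\lceil N^{1/3}\rceil$. For $j<J$, let $h_j$ and $d_j$ be the Taylor coefficients of $H$ and $D$ at $0$. By Lemma~\ref{lem:gevrey}(b), $|d_j|\leq N^{CJ}\delta$. By \eqref{eq:exact},
$$
d_j=\sum_{i\leq j}c_{ij}h_i,
$$
where $c_{ij}$ is the $j$-th Taylor coefficient of $y\mapsto\int_0^1\langle\bar u_\theta^{\,i}\rangle\,d\theta$. We have $c_{jj}\geq c_0^j$, and $|c_{ij}|\leq N^{CJ}$ by Lemma~\ref{lem:gevrey}(a). Solving this triangular system gives $|h_j|\leq N^{CJ^2}\delta$ for $j<J$. For $b\leq\min\{1,R\}$, Taylor's formula now gives
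$$
\|H_b\|_\infty\leq JN^{CJ^2}\delta+2B(J^\beta b)^J .
$$
Choose an integer $I\leq CN^{2/3}$ such that $b=Rq^I$ satisfies $J^\beta b\leq\exp(-N^{2/3})$. The last term is then at most $2Be^{-N}\leq2B\delta$.

\emph{Step 3: conclusion.} Applying \eqref{eq:step} $I$ times gives $\|H\|_\infty\leq\delta\exp(CN^{2/3}\log N)$. By Lemma~\ref{lem:gevrey}(b), a bound of the same form holds for $H'=f_1-f_0$. For small $\delta$ it implies the stated estimate.
\end{proof}

\section{Joint state and reaction law estimation}\label{sec:joint}
We return to the plant \eqref{eq:sys} with the compensator \eqref{eq:PI}, and fix $\beta>1$. The reference $y_r(t)$ consists of successive sweeps $N=1,2,\dots$ Sweep $N$ visits the setpoints $y_{N,i}\coloneqq iR/N$, $0\leq i\leq N$, in increasing order for odd $N$ and in decreasing order for even $N$. Each setpoint is held for a time $N^2$, and $\chi_{N,i}$ denotes the value of $\chi$ at the end of that time.

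After sweep $N$, let $\hat f_N$ be any smooth law at which the Tikhonov functional
$$
\mathcal J_N(\phi)\coloneqq\max_{0\leq i\leq N}|G_\phi(y_{N,i})-\chi_{N,i}|+e^{-N}|\phi|_\beta
$$
is within $e^{-N}$ of its infimum over smooth laws. Extend $\hat f_N$ continuously by constants outside $[0,R]$. Put $\hat f_0\coloneqq0$, and $\hat f(t,\cdot)\coloneqq\hat f_{N-1}$ during sweep $N$. As in \cite{BCF}, the observer is a copy of the plant with a boundary injection of gain $\alpha>0$:
$$
\hat u_t=\hat u_{xx}-\hat f(t,\hat u),\qquad \hat u_x(0,t)=0,\qquad \hat u_x(1,t)=v(t)+\alpha\big(y(t)-\hat u(1,t)\big).
$$

\begin{theorem}\label{th:joint}
In addition to the assumptions of Section~\ref{sec:pb}, let the restriction of $f$ to $[0,R]$ satisfy $|f|_\beta<\infty$ and $f'(0)>0$. For all gains $\gamma,\rho,\alpha>0$ and all initial conditions $u(0),\hat u(0)\in L^2(0,1)$ and $\chi(0)\in\R$, there are $c,C>0$ such that, for all $t\geq0$,
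$$
\max_{[0,R]}|\hat f(t,\cdot)-f|\leq C\exp\big(-c\,t^{1/(4\beta)}\big),\qquad \|u(t)-\hat u(t)\|\leq C(1+t)^{-1/4}.
$$
\end{theorem}
\begin{proof}
The map $y_r\mapsto\bar z(y_r)$ is Lipschitz, so each switch in sweep $N$ moves the equilibrium by at most $C/N$. By Proposition~\ref{prop:PI}, each holding period multiplies the distance to the equilibrium by at most $e^{-cN^2}$. Hence, during sweep $N$,
\begin{equation}\label{eq:track}
\|z(t)-\bar z(y_r(t))\|_*\leq C/N,\qquad |\chi_{N,i}-G_f(y_{N,i})|\leq Ce^{-cN^2}.
\end{equation}
It follows that $\mathcal J_N(\hat f_N)\leq\mathcal J_N(f)+e^{-N}\leq Ce^{-N}$. Thus $|\hat f_N|_\beta\leq C$, and $g_N\coloneqq G_{\hat f_N}-G_f$ satisfies $|g_N(y_{N,i})|\leq Ce^{-N}$.

By Lemma~\ref{lem:gevrey}(a), $\|g_N^{(j)}\|_\infty\leq C^{j+1}(j!)^\beta$. Interpolate $g_N$ at $j$ consecutive setpoints, $2\leq j\leq N$. The Lebesgue constant is at most $2^j$, so
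$$
\|g_N\|_\infty\leq C2^je^{-N}+C(Cj^\beta/N)^j .
$$
Taking $j$ to be the integer part of a small multiple of $N^{1/\beta}$ gives $\|g_N\|_\infty\leq C\exp(-cN^{1/\beta})$. By Lemma~\ref{lem:gevrey}(b), $g_N'(0)\to0$. By \eqref{eq:lin}, $\hat f_N'(0)\to f'(0)>0$. Theorem~\ref{th:stable} therefore applies for large $N$ and gives $\|\hat f_N-f\|_\infty\leq C\exp(-cN^{1/\beta})$. Sweep $N$ ends at a time comparable to $N^4$, which proves the first estimate.

The observation error $\eta\coloneqq u-\hat u$ satisfies
$$
\eta_t=\eta_{xx}-f(u)+\hat f(t,u-\eta),\qquad \eta_x(0)=0,\qquad \eta_x(1)=-\alpha\eta(1).
$$
On each sweep this is a globally Lipschitz perturbation of the heat equation with Robin boundary conditions. It has a unique global solution, which defines $\hat u$. Since $\hat f(t,\cdot)$ is nondecreasing and $\|\eta_x\|^2+\alpha\eta(1)^2\geq c\|\eta\|^2$,
$$
\tfrac12\tfrac{d}{dt}\|\eta\|^2\leq-c\|\eta\|^2+\|\eta\|\,\|f(u)-\hat f(t,u)\| .
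$$
Because $\bar u(\cdot,y_r(t))$ takes values in $[0,R]$, we have pointwise
$$
|f(u)-\hat f(t,u)|\leq\max_{[0,R]}|\hat f(t,\cdot)-f|+C|u-\bar u(\cdot,y_r(t))| .
$$
By the first estimate and \eqref{eq:track}, the $L^2$ norm of the right side is at most $C(1+t)^{-1/4}$. Gronwall's lemma gives the second estimate.
\end{proof}

\section{Examples}\label{sec:ex}
\emph{Michaelis--Menten kinetics.} The law $f(u)=k_1u/(1+k_2u)$, with $k_1,k_2>0$, is analytic on $[0,R]$ and has order one. Theorem~\ref{th:joint} applies with any $\beta>1$, and the estimator does not need to know the formula.

\emph{Second-order kinetics.} By Theorem~\ref{th:twins}, the law $f(u)=u^2$ has the same characteristic as infinitely many smooth, strictly increasing laws. The laws constructed in the proof also have the same Taylor series as $f$ at the origin.

\emph{Linear kinetics.} Let $f(u)=ku$ with $k>0$, and let the true plant have one of the laws $f_\epsilon$ of Theorem~\ref{th:twins}. By Proposition~\ref{prop:PI}, the estimator of \cite{BCF} then converges to the same value $k$ at every setpoint in $(0,R]$, although the plant is nonlinear. Agreement of the estimates at all these setpoints thus certifies linearity in the class $C^\infty$, by Theorem~\ref{th:unique}, but in no class $C^m$.

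For this law the invisible directions are explicit. By \eqref{eq:lin} and \eqref{eq:quad}, a perturbation $H=\Re u^z$ of $F$, with $\Re z>2$, leaves the characteristic unchanged to first order if and only if
$$
\int_0^1\big(\cosh(\sqrt k\,x)\big)^z\,dx=0 .
$$
With $z=-2\zeta^2/k$, this integral tends to $\int_0^1e^{-\zeta^2x^2}dx$ as $k\to0$. The error function has a zero at $\zeta\approx1.4506+1.8809i$ \cite[Chapter 7]{AS}. By Hurwitz's theorem, for small $k$ there are invisible exponents $z\approx(2.87\pm10.91i)/k$. The corresponding perturbations oscillate in $\log u$.

\section{Conclusions and extensions}
The steady states of a boundary PI loop determine an entire monotone reaction law among $C^\infty$ laws, provided the law is $C^\infty$ and of first order at the origin. The counterexamples show that finite smoothness is not enough, and that uniqueness fails for reactions of higher finite order. For first-order Gevrey laws the recovery is almost Lipschitz stable, and it supports the joint estimation of the law and of the state.

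Several questions are not settled here. The counterexamples concern steady-state data, and transients may distinguish the laws involved. Laws that vanish to infinite order and non-monotone laws are not covered. In dimension $d\geq2$, uniqueness has been proved only for first-order Gevrey laws. Finally, the estimator requires the approximate solution of a nonlinear minimization problem, whose computational cost has not been studied.

\begin{thebibliography}{99}
\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.
\bibitem{Aris} R. Aris, \emph{The Mathematical Theory of Diffusion and Reaction in Permeable Catalysts}. Clarendon Press, 1975.
\bibitem{BCF} G. Besan\c{c}on, A. Cristofaro, and F. Ferrante, ``Parameter identification for an uncertain reaction-diffusion equation via setpoint regulation,'' arXiv:2405.05866, 2024.
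\bibitem{CHY} M. Choulli, G. Hu, and M. Yamamoto, ``Stability inequality for a semilinear elliptic inverse problem,'' arXiv:2001.10940, 2020.
\bibitem{DR} P. DuChateau and W. Rundell, ``Unicity in an inverse problem for an unknown reaction term in a reaction-diffusion equation,'' \emph{J. Differential Equations}, vol. 59, pp. 155--164, 1985.
\bibitem{FKO} A. Feizmohammadi, Y. Kian, and L. Oksanen, ``Rigidity of inverse problems for nonlinear elliptic equations on manifolds,'' arXiv:2306.05839, 2023.
\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{IS} V. Isakov and J. Sylvester, ``Global uniqueness for a semilinear elliptic inverse problem,'' \emph{Comm. Pure Appl. Math.}, vol. 47, pp. 1403--1410, 1994.
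\bibitem{IK} K. Iwasaki and Y. Kamimura, ``An inverse bifurcation problem and an integral equation of the Abel type,'' \emph{Inverse Problems}, vol. 13, pp. 1015--1031, 1997.
\bibitem{Kam} Y. Kamimura, ``An inverse problem of determining a nonlinear term in an ordinary differential equation,'' \emph{Differential Integral Equations}, vol. 11, pp. 341--359, 1998.
\bibitem{KLWZ} Y. Kian, H. Liu, L.-L. Wang, and G.-H. Zheng, ``Determination and reconstruction of a semilinear term from point measurements,'' arXiv:2411.09922, 2024.
\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\bibitem{SK} A. Smyshlyaev and M. Krstic, \emph{Adaptive Control of Parabolic PDEs}. Princeton University Press, 2010.
\bibitem{St} S. Sternberg, ``Local contractions and a theorem of Poincar\'e,'' \emph{Amer. J. Math.}, vol. 79, pp. 809--824, 1957.
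\bibitem{Wh} H. Whitney, ``Differentiable even functions,'' \emph{Duke Math. J.}, vol. 10, pp. 159--160, 1943.
\end{thebibliography}

\end{document}
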